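# The Price of Uncertainty-Guided Reward Labeling: Tight Dimension-Free Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When few transitions of an offline dataset can be labeled with rewards, a natural principle is to choose the labels that most reduce reward uncertainty. Zhang, Chaudhari and Castro da Silva derive this principle from a suboptimality bound and analyze its greedy form, the exact-gain rule. We determine its worst-case label complexity in linear MDPs with norm-bounded features and rewards, unrestricted dimension, known dynamics and constant coverage.

Our lower bound covers every rule that minimizes, greedily or jointly, a strictly monotone criterion of the distribution of pointwise ridge uncertainty. The ridge parameter must be fixed before labeling, and the reference measure must be within constant factors of the pool distribution. The downstream learner is arbitrary. To reach normalized suboptimality $\varepsilon$, such rules need $\Omega(\varepsilon^{-4})$ exact labels or $\Omega(\varepsilon^{-5})$ labels with unit noise. Uniform sampling attains the minimax rates $\Theta(\varepsilon^{-2})$ and $\Theta(\varepsilon^{-4})$. The bound is tight: exact gain with a tuned ridge parameter attains it. Projecting the objective onto leading principal directions restores the minimax rate under unit noise.

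## 1 Introduction

In many sequential-decision problems, transitions are plentiful while each reward costs a human judgment or an experiment. Reinforcement learning from limited feedback asks which transitions should receive a small budget of labels [2]. When the reward model is built on a large embedding or a kernel, this budget can be far below the feature dimension.

Zhang et al. [1] bound the suboptimality of the learned policy by an offline-data term plus a reward-uncertainty term. This leads them to minimize $\Phi$, the mean squared uncertainty under a reference measure. Their exact-gain rule does so greedily, and their method SURE approximates that rule. Their guarantee for exact gain requires a budget of order $\kappa r(\lambda+\sigma_r^2d)/\varepsilon^2$, up to logarithms. Here $\kappa$ measures coverage, $r$ is the rank of the feature covariance, $d$ is the dimension, $\lambda$ is the ridge parameter and $\sigma_r$ is the noise level.

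We ask how far this can be improved. One could sharpen the analysis, change the downstream learner, tune $\lambda$, or optimize the label set jointly. One could also replace the mean square by a better summary of uncertainty. We show that the dimension and the rank can be removed entirely. However, all these changes together still leave a polynomial gap to uniform sampling (Table 1).

| Selection rule | Exact labels | Unit noise |
|---|---|---|
| Uniform sampling (minimax optimal) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| Best uncertainty-guided rule, attained by tuned exact gain | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-5})$ |
| Exact gain with $\lambda=1$ | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-6})$ |
| SURE without a warm start | unbounded | unbounded |

*Table 1: Worst-case label complexity over all dimensions, with known dynamics, $\kappa=2$ and the best downstream learner.*

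Our contributions are the following.

1. **A lower bound for a whole class of criteria** (Theorem 1). We build one two-action MDP on which every label set that is Pareto optimal in uncertainty is poor for policy learning.
2. **A matching upper bound** for exact gain, for every $\lambda\ge1$ and every noise level, with no logarithmic factors (Theorem 2). The objective of [1] is therefore optimal within the class.
3. **An analysis of three rules outside the class**: uniform sampling, a projected form of exact gain, and the SURE score (Propositions 1–3).

## 2 Related Work

**Reward selection.** The setting of [1] combines reward selection [2] with pessimistic reward annotation [3]. Kong and Yang [4] study active reward queries in episodic MDPs. Brunskill et al. [5] study active context selection in linear bandits and observe that G-optimal design can oversample rare contexts. Our decoy states exploit a related effect.

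**Variance-reduction designs.** Minimizing $\Phi$ is the classical integrated-variance criterion [6, 7, 8]. For Gaussian models, marginal information-gain criteria [6, 9] average a logarithm of the variance instead. Hübotter et al. [10] prove convergence for greedy variance reduction under a submodularity assumption. Takeno et al. [11] bound the prediction error of a constrained variant. Both bounds depend on the maximum information gain, which can be linear in the budget in our setting.

Mussmann [12] determines, up to a constant, how well the greedy rule approximates the minimum of the integrated variance. We measure the loss caused by the objective itself, which persists under exact minimization. The distribution of prediction variance is used to compare designs in fraction-of-design-space plots [13]. We know of no earlier lower bound covering all monotone criteria of this distribution.

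**Average-case and worst-case error.** It is classical that average-case error is governed by a trace and worst-case error by an operator norm [14]. Suitably weighted random samples are known to be nearly optimal for worst-case approximation [15]. Margin-based classification can also lose to passive sampling in high dimension [16]. The rates for uniform sampling in Table 1 follow from standard gradient-descent [17] and Assouad [18] arguments, and we claim no novelty for them.

## 3 Problem Formulation and Preliminaries

**Preliminaries.** We use finite linear MDPs as defined in [1]. The transition kernel is $p(\cdot\mid s,a)=\phi(s,a)^\top\omega(\cdot)$. The reward is $\phi(s,a)^\top\theta^\star\in[0,1]$, with $\|\phi\|_2\le1$ and $\|\theta^\star\|_2\le1$. The discount is $\gamma$ and the initial distribution is $\eta$.

Let $d^\pi$ be the normalized discounted occupancy of $\pi$, and let $\psi_\pi=\mathbb E_{d^\pi}\phi$. The normalized suboptimality is
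$$\mathrm{Gap}(\pi):=(1-\gamma)\bigl(J(\pi^\star)-J(\pi)\bigr)=(\psi_{\pi^\star}-\psi_\pi)^\top\theta^\star .$$

### 3.1 Retained-Label Reward Selection

The pool has $N$ transitions with features $x_1,\dots,x_N$. Let $\nu$ be uniform on the pool, and let $\Sigma=N^{-1}\sum_i x_ix_i^\top$. The instance has *coverage* $\kappa$ if $\mathbb E_{d^{\pi^\star}}[\phi\phi^\top]\preceq\kappa\Sigma$.

Transition $i$ has one label $y_i=x_i^\top\theta^\star+\xi_i$, where the $\xi_i\sim\mathcal N(0,\sigma_r^2)$ are independent. Exact labels correspond to $\sigma_r=0$. A strategy reveals at most $B\le N$ labels, possibly adaptively and at random. A learner then outputs a policy $\hat\pi$.

Both know $\phi$, $p$, $\eta$, $\gamma$, $\sigma_r$ and $\kappa$. Revealing the dynamics isolates the label-dependent error and only strengthens the lower bounds. The *label complexity* of a rule is the least budget with which some learner achieves $\mathbb E\,\mathrm{Gap}(\hat\pi)\le\varepsilon$ on all such instances.

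### 3.2 Uncertainty-Guided Strategies

For a label set $Y\subseteq[N]$ and $\lambda>0$, define
$$\Lambda_Y=\lambda I+\sum_{i\in Y}x_ix_i^\top,\qquad C_Y=\lambda\Lambda_Y^{-1},\qquad v_Y(i)=x_i^\top C_Yx_i .$$
The squared uncertainty of [1] is $v_Y(i)/\lambda$, and their objective is $\Phi(Y;\rho)=\mathbb E_{i\sim\rho}v_Y(i)/\lambda$.

*Exact gain* repeatedly adds the unlabeled transition that most decreases $\Phi(\cdot;\nu)$. A set is *swap-optimal* if exchanging one of its elements for an unlabeled one cannot decrease $\Phi(\cdot;\nu)$.

**Definition 1 (Uncertainty profile).** The profile of $Y$ under a probability measure $\rho$ on the pool is $F^\rho_Y(z)=\rho\{i:v_Y(i)\le z\}$. A set $Y'$ *dominates* $Y$ under $\rho$ if $F^\rho_{Y'}\ge F^\rho_Y$ everywhere, with strict inequality somewhere.

**Definition 2 (Uncertainty-guided selection).** Fix $\lambda>0$ and $\beta\in(0,1]$.

- A measure $\rho$ is *balanced at* $Y$ if $\rho(i)\le1/(\beta N)$ for all $i$, and $\rho(i)\ge\beta/N$ for all $i\notin Y$.
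- A label $i\in Y$ is *justified in* $Y$ if, for some balanced $\rho$, no set $(Y\setminus\{i\})\cup\{j\}$ with $j\notin Y$ dominates $Y$.
- A strategy is *$(\lambda,\beta)$-guided* if its output $Y$ always admits a chain $\emptyset=Y_0\subset\dots\subset Y_T=Y$ in which each $i\in Y_b\setminus Y_{b-1}$ is justified in $Y_b$.

This requirement is weak. It only rules out a label when one replacement would weakly improve every quantile of uncertainty and strictly improve some quantile.

It is met by greedy, batchwise or global minimization of $\mathbb E_\rho f(v_Y)$ for any strictly increasing $f$. Examples include $\Phi$, marginal information gain, and the mean uncertainty that appears in the proof of [1, Theorem 1] before Jensen's inequality is applied. It is also met by minimizing a quantile or the maximum, with ties broken by $\Phi$. The criterion and the balanced measure may change between rounds and may depend on observed labels.

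## 4 The Limits of Uncertainty-Guided Labeling

### 4.1 A Lower Bound for Every Criterion

**Theorem 1 (Cost of uncertainty guidance).** There is an absolute constant $c>0$ with the following property. Let $\beta\in(0,1]$, $\sigma_r\ge0$, $\gamma\in[0,1)$ and $0<\varepsilon\le\sqrt\beta/500$. Consider either of two cases.

(a) A value $\lambda>0$ is given, and
$$B\le c\beta^2\max\Bigl\{\frac{1+\lambda}{\varepsilon^4},\ \frac{\sigma_r^4}{(1+\lambda)\varepsilon^6}\Bigr\}.$$

(b) A value $R\ge1$ is given, the strategy may choose any $\lambda\in[1/R,R]$ after seeing the unlabeled instance, and
$$B\le c\beta^2\max\Bigl\{\frac1{\varepsilon^4},\ \frac{\sigma_r^2}{\varepsilon^5}\Bigr\}.$$

In each case there is a family of two-action linear MDPs with coverage $2$, sharing the same features, dynamics and pool. Every $(\lambda,\beta)$-guided strategy with budget $B$, followed by any learner, has $\mathbb E\,\mathrm{Gap}(\hat\pi)>\varepsilon$ on some member of this family.

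The proof is in Appendix A. The instance has three tiers of equal mass, and we set $k\asymp\varepsilon^{-2}$.

- One *faint* group has shared features of size about $\varepsilon$. Its better action must be found.
- There are $k$ *fine* groups with strong shared features and reward gaps of order $\varepsilon$. Each needs about $\sigma_r^2k$ labels.
- There are $m$ *decoy* groups with strong shared features and no reward. In case (b), $m\asymp k^2$.

First consider the criterion $\Phi$ with $\lambda\ge1$. A faint label lowers $v_Y$ by about $\varepsilon^4/\lambda$ on constant mass. A decoy label lowers it by about $1/\lambda$ on mass $1/m$. The faint group is therefore ignored for about $\lambda k^2$ rounds. Making $\lambda$ small does not help, because the fine tier eventually receives only a $\sqrt{k/m}$ fraction of the labels.

To handle all criteria at once, we spread the feature norms in each group over a fine grid. A small change in uncertainty then moves the profile by a proportional amount at every relevant threshold. A constant-factor advantage in mean uncertainty thus becomes domination.

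This device uses more dimensions than pool points. For $\Phi$ itself it is unnecessary.

**Corollary 1 (Large pools in fixed dimension).** For exact gain and for swap-optimal sets, the conclusion of Theorem 1(b) with $\beta=1$ holds for all $\lambda\ge1$ on a family with $d=O(\varepsilon^{-4})$. The pool can be taken arbitrarily large.

### 4.2 A Matching Guarantee for Exact Gain

Let $q=\lceil12\kappa/\varepsilon^2\rceil$. Let $\Pi$ project onto $q$ leading eigenvectors of $\Sigma$, with $\Pi=I$ if $q\ge d$. Our learner computes the projected ridge estimate
$$\tilde\theta=\Pi\Lambda_Y^{-1}\sum_{i\in Y}x_iy_i$$
and returns
$$\hat\pi\in\arg\max\{\psi_\pi^\top\tilde\theta:\ \psi_\pi\psi_\pi^\top\preceq\kappa\Sigma\}.\tag{1}$$
This is a convex program over occupancy measures. As in policy-level pessimism [19], it controls the error along the policy's mean feature.

**Theorem 2 (Dimension-free rate for exact gain).** Let $\lambda\ge1$. Let $Y$ be a set of $B\le N$ labels that is produced by exact gain, or is swap-optimal, and is chosen without using label values. If
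$$B\ge5\max\{\lambda q^2,\ \sigma_r^4q^3/\lambda\},$$
then $\mathbb E\,\mathrm{Gap}(\hat\pi)\le\varepsilon$. With $\lambda=\max\{1,\sigma_r^2\sqrt q\}$, the condition becomes $B\ge5\max\{q^2,\sigma_r^2q^{5/2}\}$.

The proof is in Appendix B. In high dimension, $\Phi$ may barely decrease, so we do not try to show that it is small. Instead we show that small one-step gains force the residual covariance to have small Frobenius norm.

For $\kappa=2$ and $\lambda\ge1$, Theorems 1 and 2 show that the label complexity of exact gain is
$$\Theta\Bigl(\frac{\lambda}{\varepsilon^4}+\frac{\sigma_r^4}{\lambda\varepsilon^6}\Bigr).$$
For constant $\beta$, no guided strategy with the same $\lambda$ improves this by more than a constant factor.

## 5 Rules Outside the Class

### 5.1 Uniform Sampling and Projected Exact Gain

**Proposition 1 (Minimax rate).** If $\max\{2q,13\sigma_r^2q^2\}\le B\le N$, then uniform sampling with a suitable learner achieves $\mathbb E\,\mathrm{Gap}\le\varepsilon$. Conversely, for $\kappa=2$ and $\varepsilon\le1/500$, every strategy needs $\Omega(\varepsilon^{-2}+\sigma_r^2\varepsilon^{-4})$ labels.

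The objective $\Phi$ adds up uncertainty over many small eigendirections, although a norm-bounded reward cannot be large along all of them. This suggests dropping those directions. *Projected exact gain* takes $\lambda=1$ and greedily minimizes $\operatorname{tr}(\Pi\Sigma\Pi\,C_Y)$.

**Proposition 2 (Projected exact gain).** If $2(1+\sigma_r^2)q^2\le B\le N$, then projected exact gain with the learner of Section 4.2 achieves $\mathbb E\,\mathrm{Gap}\le\varepsilon$.

This deterministic rule is therefore minimax optimal for constant coverage and constant positive noise.

### 5.2 The SURE Score

SURE [1] selects the unlabeled transition that maximizes
$$\rho_b(i)\,\frac{v_Y(i)}{\lambda+v_Y(i)}.$$
The measure $\rho_b$ mixes the uniform distribution on unlabeled transitions with one proportional to $[H_b(i)]_+$. Here $H_b(i)$ is the inner product between the successor features of $i$ under the current policy and the mean feature of a target set in the pool. SURE need not satisfy Definition 2, and it does not inherit Theorem 2.

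**Proposition 3 (SURE has no dimension-free rate).** For every $N$ divisible by $4$, there are two instances with pool size $N$ and coverage $2$ such that the following holds. SURE with exact successor features, no warm start, $\lambda\ge1$ and $B\le N/2$ has $\mathbb E\,\mathrm{Gap}\ge1/16$ on one of them. This holds for all mixing weights, target sets, intermediate policies and final learners, even with exact labels.

Propositions 1–3 are proved in Appendix C.

## 6 Discussion and Conclusion

The exact-gain rule of [1] admits a guarantee that depends on neither dimension nor rank. With a tuned ridge parameter, this guarantee is the best available to any uncertainty-guided strategy. It still squares the optimal label complexity for exact labels and loses a factor $1/\varepsilon$ under unit noise.

The loss arises because a profile records how much uncertainty remains at each point, but not whether the remaining errors are aligned. Small aligned errors can change the best policy. Large errors cannot occur in many orthogonal directions at once. Closing the gap therefore requires leaving the class, for example by using the spectrum of the features or by sampling at random.

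## Appendix A: Proofs for Section 4.1

### A.1 The hard family

Fix positive integers $k$ and $m$, and a multiple $n$ of $km$. There are $3n$ states, divided into groups as follows.

| Tier | Number of groups | States per group, $L$ | Shared weight $w$ | Private weight $c$ | Scale $t$ of the $l$-th state, $1\le l\le L$ |
|---|---|---|---|---|---|
| Faint | $1$ | $n$ | $1/(4k)$ | $1/4$ | $1/2+l/(2L)$ |
| Fine | $k$ | $n/k$ | $1/4$ | $1/4$ | $1/2+l/(2L)$ |
| Decoy | $m$ | $n/m$ | $1/2$ | $1/2$ | $l/L$ |

The pool contains each state–action pair once, so $N=6n$. A *block* $g$ consists of the pairs with a given group and a given action. Faint and fine blocks are called *signal* blocks.

Take orthonormal vectors $u_g$, one per block, and $e_i$, one per pair. Pair $i$ in block $g$ has feature
$$x_i=\sqrt{t_i}\,\bigl(\sqrt{w_g}\,u_g+\sqrt{c_g}\,e_i\bigr),$$
which has norm at most $1$.

Let $\eta$ be uniform on the states, and set $p(\cdot\mid s,a)=\eta$. This kernel is linear, with $\omega(\cdot)=\eta(\cdot)\sum_g\sum_{i\in g}e_i/\sqrt{t_ic_g}$. Every policy has $d^\pi(s,a)=\eta(s)\pi(a\mid s)\le2\nu(s,a)$, so the coverage is $2$.

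Number the faint group $0$ and the fine groups $1,\dots,k$. For a vector of good actions $\chi\in\{1,2\}^{k+1}$, let
$$\theta_\chi=\frac1{\sqrt2}u_{(0,\chi_0)}+\frac1{\sqrt{2k}}\sum_{j=1}^ku_{(j,\chi_j)} .$$
Then $\|\theta_\chi\|_2=1$. In a signal state with scale $t$, the good action earns
$$\sqrt{t/(8k)}\in\Bigl[\frac1{4\sqrt k},\ \frac1{\sqrt{8k}}\Bigr].$$
All other rewards are zero.

### A.2 Labels that any learner needs

**Lemma 1 (Information requirement).** Suppose that a strategy satisfies one of the following conditions almost surely, for every $\chi$.

(i) It places no label in the faint group.

(ii) It places at most $\max\{k/2,\,8\sigma_r^2k^2\}$ labels in the fine tier.

Then every learner has $\mathbb E_\chi\mathrm{Gap}(\hat\pi)\ge1/(48\sqrt k)$ for some $\chi$.

*Proof.* We use Assouad's method. Let $\mathrm{err}_j$ be the probability that $\hat\pi$ takes the wrong action at a uniformly random state of group $j$. Then
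$$\mathrm{Gap}(\hat\pi)\ge\frac1{12\sqrt k}\Bigl(\mathrm{err}_0+\frac1k\sum_{j=1}^k\mathrm{err}_j\Bigr).$$

Let $\chi^j$ be $\chi$ with coordinate $j$ flipped. Let $\delta_j(\chi)$ be the total variation distance between the laws of the transcript, including $\hat\pi$, under $\chi$ and $\chi^j$. The wrong action under one is the right action under the other, so
$$\mathbb E_\chi\mathrm{err}_j+\mathbb E_{\chi^j}\mathrm{err}_j\ge1-\delta_j(\chi).$$

Let $N_j$ count the labels in group $j$. The two runs can be coupled to agree until that group is first labeled. Hence $\delta_j(\chi)\le\mathbb E_\chi N_j$.

If $\sigma_r>0$, each label in group $j$ contributes at most $1/(16k\sigma_r^2)$ to the Kullback–Leibler divergence, and other labels contribute nothing. The chain rule and Pinsker's inequality give
$$\delta_j(\chi)\le\sqrt{\mathbb E_\chi N_j/(32k\sigma_r^2)} .$$

Under (i), we have $\delta_0=0$. Under (ii), one of the two bounds, together with Jensen's inequality, gives $k^{-1}\sum_{j\ge1}\delta_j(\chi)\le1/2$. In either case, the expression in parentheses has expectation at least $1/4$ for uniformly random $\chi$. ∎

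### A.3 Labels that a guided strategy can place

For a budget $B$, write
$$\bar\lambda=1+\lambda,\qquad M=\sqrt m+\frac{B}{\bar\lambda\sqrt m},\qquad z_0=\frac{\lambda}{8\lambda+1}.$$

**Lemma 2 (Allocation of guided strategies).** Suppose that
$$n>\frac{64(B+1)\bar\lambda M^2}{\beta^2z_0}.\tag{2}$$
Then a $(\lambda,\beta)$-guided strategy with at most $B$ labels places at most $256\bar\lambda M\sqrt k/\beta$ of them in the fine tier. If also $M\le\beta k/16$, it places none in the faint group.

*Proof.*

**Step 1: computing the uncertainties.** The matrix $C_Y$ is the posterior covariance of $\theta\sim\mathcal N(0,I)$ when the $x_i^\top\theta$, $i\in Y$, are observed with noise variance $\lambda$. We use this auxiliary model only to compute $v_Y$. In it, different blocks are independent.

An observation of $i\in g$ measures $\sqrt{t_iw_g}\,u_g^\top\theta$ with independent noise of variance $\lambda+t_ic_g$. The posterior variance of $u_g^\top\theta$ is therefore $1/(1+w_gI_g)$, where
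$$I_g=\sum_{i\in Y\cap g}\iota_i,\qquad\iota_i=\frac{t_i}{\lambda+t_ic_g}.$$
The private coordinate of an unlabeled pair is independent of all observations. Thus, for $i\in g\setminus Y$,
$$v_Y(i)=t_i\,\ell_g(I_g),\qquad\ell_g(I):=c_g+\frac{w_g}{1+w_gI}.\tag{3}$$

Every signal pair, labeled or not, satisfies $z_0\le v_Y(i)\le1/2$. The upper bound holds because $\|x_i\|^2\le1/2$. For the lower bound, condition additionally on $u_g^\top\theta$ and on the observation of $i$. This leaves variance $\lambda t_ic_g/(\lambda+t_ic_g)$, which is at least $z_0$ because $t_ic_g\ge1/8$.

Finally, the definition of $\iota_i$ gives
$$\iota_i\le\frac2{\bar\lambda}\ \text{ for decoys},\qquad\iota_i\le\frac4{\bar\lambda}\ \text{ for signal pairs},\qquad\iota_i\ge\frac1{2\bar\lambda}\ \text{ if }t_i\ge\tfrac12.\tag{4}$$

**Step 2: choosing a swap.** Let $|Y|\le B$, and let $i\in Y$ lie in a signal block $g$. Among the $2m$ decoy blocks, some block $h$ has at most $B/(2m)$ labels. By (4), $1+I_h\le M/\sqrt m$.

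Condition (2) implies $n/(2m)>B$, so $h$ contains an unlabeled pair $j$ with $t_j\ge1/2$. Let $Y'=(Y\setminus\{i\})\cup\{j\}$. This swap lowers $\ell_h$ by some amount $\Delta_h$ and raises $\ell_g$ by some amount $\Delta_g$. Put $D_h=L_h\Delta_h/n$ and $D_g=L_g\Delta_g/n$. Throughout, $I_g$ and $I_h$ refer to $Y$.

Since $1/(2\bar\lambda)\le\iota_j\le2$,
$$D_h=\frac1m\cdot\frac{\iota_j}{(2+I_h)(2+I_h+\iota_j)}\ge\frac{1}{16m\bar\lambda(1+I_h)^2}\ge\frac1{16\bar\lambda M^2}.\tag{5}$$

Since $w_g\iota_i\le1$, both factors in the next denominator are at least $\max\{1,w_gI_g\}$. Hence
$$\Delta_g=\frac{w_g^2\iota_i}{(1+w_g(I_g-\iota_i))(1+w_gI_g)}\le\frac4{\bar\lambda}\min\{w_g^2,I_g^{-2}\}.\tag{6}$$

**Step 3: turning an advantage in the mean into domination.** We claim that if $D_g\le\beta^2D_h/64$, then $Y'$ dominates $Y$ under every measure $\rho$ balanced at $Y$.

Uncertainties weakly fall in $h$, weakly rise in $g$, and are unchanged elsewhere. Therefore $F^\rho_{Y'}(z)-F^\rho_Y(z)=\rho(G_z)-\rho(E_z)$, where
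$$G_z=\{l\in h:v_{Y'}(l)\le z<v_Y(l)\},\qquad E_z=\{l\in g:v_Y(l)\le z<v_{Y'}(l)\}.$$
By Step 1, $E_z$ is empty unless $z\in[z_0,1/2)$. Fix $z$ in this interval.

Let $\ell<\ell'$ be the old and new values of $\ell_g$. Both are at least $1/4$. By (3), a pair in $E_z\setminus Y$ has its scale in $(z/\ell',z/\ell]$, an interval of length at most $16z\Delta_g$. The scales in $g$ have spacing $1/(2L_g)$. Hence
$$|E_z|\le32nzD_g+1+B .$$

The old and new values of $\ell_h$ lie in $[1/2,1]$. The corresponding interval of scales therefore lies inside $(0,1]$ and has length at least $z\Delta_h$. Every pair of $h\setminus Y'$ with scale in that interval belongs to $G_z$. The scales in $h$ have spacing $1/L_h$. Hence
$$|G_z\setminus Y'|\ge nzD_h-1-B .$$

Pairs in $G_z\setminus Y'$ also lie outside $Y$, so balancedness gives
$$N\bigl(\rho(G_z)-\rho(E_z)\bigr)\ge nz\Bigl(\beta D_h-\frac{32D_g}\beta\Bigr)-\frac{2(B+1)}\beta\ge\frac{\beta nz_0D_h}2-\frac{2(B+1)}\beta .$$
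The right side is positive by (2) and (5). This proves the claim. Consequently, if $i$ is justified in $Y$, then
$$D_g>\frac{\beta^2}{1024\,\bar\lambda M^2}.\tag{7}$$

**Step 4: counting labels.** Suppose the strategy labels a signal block $g$. Take the last set $Y_b$ in its chain that adds a label to $g$. This set contains all the labels of $g$, and one of them is justified in it. So (7) holds for $Y_b$.

If $g$ is faint, (6) gives $D_g\le1/(4\bar\lambda k^2)$. Together with (7), this forces $M>\beta k/16$.

If $g$ is fine, (6) gives $D_g\le4/(k\bar\lambda I_g^2)$, so $I_g<64M/(\beta\sqrt k)$. By (4), the block has at most $2\bar\lambda I_g$ labels. Summing over the $2k$ fine blocks gives the stated bound. ∎

### A.4 Proof of Theorem 1

Take $k=\lfloor(50\varepsilon)^{-2}\rfloor$. Then $k\ge64/\beta$, $k\ge1/(5000\varepsilon^2)$ and $1/(48\sqrt k)>\varepsilon$. Define
$$K_0=\frac{\beta k}{32}\ge2,\qquad K_\lambda=\frac\beta{32}\max\Bigl\{k,\frac{\sigma_r^2k^{3/2}}{\bar\lambda}\Bigr\}.$$

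Suppose that (2) holds and $M\le K_\lambda$. If the first term attains the maximum in $K_\lambda$, Lemma 2 gives condition (i) of Lemma 1. If the second does, it gives condition (ii). Either way, the strategy fails. It remains to arrange $M\le K_\lambda$.

For any $K\in[2,K_\lambda]$, take $m=\lfloor K/2\rfloor^2$. Then $K/4\le\sqrt m\le K_\lambda/2$. Hence $M\le K_\lambda$ whenever $B\le\bar\lambda KK_\lambda/8$.

For (a), take $K=K_\lambda$. This covers all budgets up to
$$2^{-13}\beta^2\max\{\bar\lambda k^2,\ \sigma_r^4k^3/\bar\lambda\}.$$

For (b), take $K=K_0$, so that $m$ does not depend on $\lambda$. For every $\lambda$, this covers all budgets up to
$$2^{-13}\beta^2\max\{k^2,\ \sigma_r^2k^{5/2}\}.$$

Finally, choose $n$ to satisfy (2) at the largest covered budget. In case (b), the right side of (2) is bounded over $\lambda\in[1/R,R]$, so one $n$ serves all these values. ∎

### A.5 Proof of Corollary 1

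Use the values of $k$ and $m$ from case (b), but set every $c_g=0$ and every $t_i=1$. The dimension is then $2(1+k+m)=O(\varepsilon^{-4})$. The kernel is linear with $\omega(\cdot)=\eta(\cdot)\sum_gu_g/\sqrt{w_g}$, and Lemma 1 is unchanged. Take any multiple $n$ of $km$ with $n>2mB$.

Now $\iota_i=1/\lambda$, which satisfies (4) for all $\lambda\ge1$. So (5) and (6) hold.

Every pair in block $g$, labeled or not, has uncertainty $\ell_g(I_g)$. The swap of Step 2 therefore changes $\lambda\Phi$ by exactly $(D_g-D_h)/6$. This change is nonnegative for any label of a swap-optimal set, and for the latest label of exact gain. Thus $D_g\ge D_h$, which implies (7). Step 4 and Section A.4 now apply, with no need for (2). ∎

## Appendix B: Proofs for Section 4.2

Write $\|u\|_\Sigma^2=u^\top\Sigma u$ and $A_Y=\Sigma^{1/2}C_Y\Sigma^{1/2}$. We have $\operatorname{tr}A_Y\le\operatorname{tr}\Sigma\le1$. We also use the identity
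$$C_Y\Bigl(\sum_{i\in Y}x_ix_i^\top\Bigr)C_Y=\lambda(C_Y-C_Y^2)\preceq\lambda C_Y.\tag{8}$$

### B.1 From the residual covariance to suboptimality

**Lemma 3 (Planning and estimation).** If an estimate satisfies $\mathbb E\|\tilde\theta-\theta^\star\|_\Sigma^2\le3/q$, then the policy (1) has $\mathbb E\,\mathrm{Gap}\le\varepsilon$. For a fixed set $Y$, the projected ridge estimate satisfies
$$\mathbb E\|\tilde\theta-\theta^\star\|_\Sigma^2\le\|\Pi A_Y\Pi\|_{\rm op}+\frac{\sigma_r^2}\lambda\operatorname{tr}(\Pi A_Y\Pi)+\frac1q.\tag{9}$$

*Proof.* The policy $\pi^\star$ is feasible in (1), because $\psi_{\pi^\star}\psi_{\pi^\star}^\top\preceq\mathbb E_{d^{\pi^\star}}[\phi\phi^\top]\preceq\kappa\Sigma$. Hence
$$\mathrm{Gap}(\hat\pi)\le(\psi_{\pi^\star}-\psi_{\hat\pi})^\top(\theta^\star-\tilde\theta)\le2\sqrt\kappa\,\|\tilde\theta-\theta^\star\|_\Sigma .$$
The first claim follows from Jensen's inequality and $2\sqrt{3\kappa/q}\le\varepsilon$.

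For the second claim, write
$$\tilde\theta-\theta^\star=-\Pi C_Y\theta^\star+\lambda^{-1}\Pi C_Y\sum_{i\in Y}\xi_ix_i-(I-\Pi)\theta^\star .$$
The cross terms vanish in expectation, because the noise is centered and $\Pi$ commutes with $\Sigma$. We bound the three squared norms.

- The first is at most $\|\Pi\Sigma^{1/2}C_Y^{1/2}\|_{\rm op}^2=\|\Pi A_Y\Pi\|_{\rm op}$, since $\|C_Y^{1/2}\theta^\star\|\le1$.
- The second has expectation at most $(\sigma_r^2/\lambda)\operatorname{tr}(\Pi A_Y\Pi)$, by (8).
- The third is at most the $(q+1)$-th eigenvalue of $\Sigma$, which is at most $1/q$. ∎

### B.2 Small gains force a small residual

The next lemma uses the averaging idea from the proof of [1, Theorem 3]. That proof compares the best unlabeled candidate with an average over the whole pool. The last term below is the correction needed when a transition cannot be labeled twice.

**Lemma 4 (Residual bound).** Let $\lambda\ge1$, $P\in\{I,\Pi\}$ and $|Y|<N$. Define
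$$f(Y)=\operatorname{tr}(PA_YP),\qquad g(Y)=\max_{j\notin Y}\bigl[f(Y)-f(Y\cup\{j\})\bigr].$$
Then
$$\|PA_YP\|_F^2\le2\lambda g(Y)+\lambda f(Y)/N .$$

*Proof.* Let $s_j=x_j^\top C_YP\Sigma PC_Yx_j$. By the Sherman–Morrison formula, adding $j$ decreases $f$ by $s_j/(\lambda+v_Y(j))$, which is at least $s_j/(2\lambda)$. Hence $\sum_{j\notin Y}s_j\le2\lambda Ng(Y)$.

By (8), $\sum_{j\in Y}s_j\le\lambda f(Y)$. Since $\Sigma\succeq P\Sigma P$,
$$\sum_{j=1}^Ns_j=N\operatorname{tr}(\Sigma C_YP\Sigma PC_Y)\ge N\|PA_YP\|_F^2 .$$
Combining the three inequalities proves the lemma. ∎

### B.3 Proof of Theorem 2

Use the notation of Lemma 4 with $P=I$, so that $f=\lambda\Phi(\cdot;\nu)\le1$.

**Step 1: a subset with small gain.** We find $Y'\subsetneq Y$ with $g(Y')\le2/B$. For exact gain, the $B$ successive gains sum to at most $1$, so some prefix works.

Now let $Y$ be swap-optimal. Each $i\in Y$ has $v_Y(i)\le v_{\{i\}}(i)\le\lambda/(1+\lambda)\le\lambda/2$. Removing $i$ therefore increases $f$ by
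$$\frac{s_i}{\lambda-v_Y(i)}\le\frac{2s_i}{\lambda}.$$
By (8), these increases sum to at most $2$. Choose $i$ with increase at most $2/B$, and put $Y'=Y\setminus\{i\}$. By swap-optimality, $i$ is a best addition to $Y'$. Thus $g(Y')\le2/B$.

**Step 2: bounding the error.** Since $0\preceq A_Y\preceq A_{Y'}$ and $B\le N$, Lemma 4 gives
$$\|A_Y\|_F^2\le\|A_{Y'}\|_F^2\le5\lambda/B .$$
We also have $\|\Pi A_Y\Pi\|_{\rm op}\le\|A_Y\|_F$ and $\operatorname{tr}(\Pi A_Y\Pi)\le\sqrt q\,\|A_Y\|_F$. So (9) gives
$$\mathbb E\|\tilde\theta-\theta^\star\|_\Sigma^2\le\sqrt{\frac{5\lambda}B}+\sigma_r^2\sqrt{\frac{5q}{\lambda B}}+\frac1q\le\frac3q .$$
Lemma 3 completes the proof. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Proposition 1

The lower bound is Lemma 1(ii), with $k$ as in Section A.4.

For the upper bound, draw $i_1,\dots,i_B$ independently from $\nu$, reusing the stored label when an index repeats. A uniformly random $B$-subset can simulate these draws. Starting from $\theta_1=0$, take the gradient steps
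$$\theta_{b+1}=\mathrm{Proj}_{\|\theta\|\le1}\bigl[\theta_b-\tau(x_{i_b}^\top\theta_b-y_{i_b})x_{i_b}\bigr],\qquad\tau=\frac1{2+\sigma_r\sqrt B}.$$

Let $\zeta=N^{-1}\sum_i\xi_ix_i$ and $V=N^{-1}\sum_i\xi_i^2$. Conditionally on all the noise and on the earlier draws,
$$\mathbb E\|\theta_{b+1}-\theta^\star\|^2\le\|\theta_b-\theta^\star\|^2-(2\tau-2\tau^2)\|\theta_b-\theta^\star\|_\Sigma^2+4\tau\|\zeta\|+2\tau^2V .$$
We have $\tau\le1/2$, $\mathbb E\|\zeta\|\le\sigma_r/\sqrt N\le\sigma_r/\sqrt B$ and $\mathbb EV=\sigma_r^2$. Summing over $b$ and using convexity, the average $\tilde\theta$ of $\theta_1,\dots,\theta_B$ satisfies
$$\mathbb E\|\tilde\theta-\theta^\star\|_\Sigma^2\le\frac1{\tau B}+\frac{4\sigma_r}{\sqrt B}+2\tau\sigma_r^2\le\frac2B+\frac{7\sigma_r}{\sqrt B}\le\frac3q .$$
Now apply Lemma 3. ∎

### C.2 Proof of Proposition 2

Use Lemma 4 with $P=\Pi$ and $\lambda=1$. Let $f_b$ be the objective after $b$ steps. The matrix $\Pi A_Y\Pi$ has rank at most $q$, so its squared Frobenius norm is at least $f(Y)^2/q$. Therefore
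$$2(f_b-f_{b+1})\ge f_b^2/q-f_b/N .$$

Suppose $f_B>2q/B$. Then every $f_b$ exceeds $2q/N$, so $f_b-f_{b+1}\ge f_b^2/(4q)$. It follows that $1/f_{b+1}-1/f_b\ge1/(4q)$ at every step. In all cases, then, $f_B\le4q/B$.

By (9), the mean squared error is at most $4(1+\sigma_r^2)q/B+1/q\le3/q$. Now apply Lemma 3. ∎

### C.3 Proof of Proposition 3

Take $N/2$ states and two actions. Let $\eta$ be uniform and $p(\cdot\mid s,a)=\eta$. The pool contains each pair once.

Half the states are *informative*, with $\phi(s,a)=(u_0+u_a)/4$. Every other pair $i$ is a *distractor*, with feature $(u_0+3e_i)/4$. All the vectors $u_0,u_1,u_2,e_i$ are orthonormal. The kernel is linear with $\omega(\cdot)=4\eta(\cdot)u_0$, and the coverage is $2$. The two instances are $\theta^\star=u_1$ and $\theta^\star=u_2$.

The successor features of pair $i$ under $\pi$ are $x_i+\frac\gamma{1-\gamma}\psi_\pi$. Hence $H_b(i)=x_i^\top\bar x+h_b$, where $\bar x$ is the mean target feature and $h_b\ge0$ does not depend on $i$.

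Every pair has $x_i^\top\bar x\ge1/16$, and every informative pair has $x_i^\top\bar x\le1/8$. So $\rho_b$ gives an informative pair at most twice the weight of any unlabeled distractor.

An informative pair has $v_Y\le1/8$, while an unlabeled distractor has $v_Y\ge9/16$. For $\lambda\ge1$, the distractor's factor $v_Y/(\lambda+v_Y)$ is therefore larger by a ratio of at least
$$\frac92\cdot\frac{\lambda+1/8}{\lambda+9/16}>2 .$$

Thus SURE labels all $N/2$ distractors first. Their labels have the same law under both instances. The informative states have mass $1/2$ and reward gap $1/4$, so the expected gap averaged over the two instances is $1/16$. ∎

## Appendix D: Limitations

The results are worst-case and concern high-dimensional features. They do not conflict with the $\varepsilon^{-2}$ scaling in fixed dimension, or with the empirical gains reported in [1]. Our upper bounds assume known dynamics and a known coverage bound, and they use a different downstream learner from [1].

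Theorem 1 does not cover strategies that change $\lambda$ between rounds, mix in random labels, or use unbalanced reference measures. On the hard family, mixtures $\beta\nu+(1-\beta)d^\pi$ with $\beta\le1/2$ are balanced for every policy $\pi$. The successor-guided measure of [1] need not be.
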